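# The Play Complexity of Best Arm Identification in Linked Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A play of a linked bandit samples a chosen set of Bernoulli arms in a fixed order and ends at the first success. Gupta (2018) bounded the number of plays needed to find the best arm, up to constants, when the smallest gap is known. We determine the exact leading constant $T^*(\mu)$, which depends on the order of the arms. For every $\epsilon\in(0,1]$ we give an algorithm that knows nothing about the means and uses at most $(1+\epsilon)T^*(\mu)\log(1/\delta)+C\epsilon^{-13}R(\mu)$ plays in expectation. The constant $C$ is universal, and the remainder $R$ is explicit and independent of $\delta$. When the means are bounded away from one, $R$ is necessary on average over orderings, except for an iterated logarithm that is already unavoidable with two arms. We also improve Gupta's high-probability bound. Finally, we show that reordering the arms reduces the leading constant by at most a factor of two, and that this factor is attained.

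## 1. Introduction

Linked bandits were introduced by Gupta (2018) to model single-photon depth sensing. The arms are time bins, the agent decides which bins to open, and the first detected photon ends the measurement. A measurement, called a *play*, can therefore sample many arms, but a success at an early arm hides all later ones. The task is to find the arm with the highest mean in few plays.

Gupta's main theorem adapts exponential-gap elimination to this model. Up to logarithms and a square-root term, it needs $\Delta^{-2}+\sum_i\mu_i\Delta_i^{-2}$ plays, where $\Delta_i$ are the gaps and $\Delta$ is the smallest gap. The algorithm must be given $\Delta$, and it pays an iterated logarithm for every arm. The bound does not see the order of the arms. It is also far from optimal for small means, where linked feedback helps most.

In this work we first give an algorithm that does not need $\Delta$ (Theorem 4.1). Up to constants, its guarantee is never worse than Gupta's, or than the recent gap-entropy bound for standard bandits. It can be polynomially better than both. We then use it as the first stage of an algorithm with the exact leading constant (Theorem 5.2). This second guarantee is uniform, so the number of arms, the means and the confidence level may all vary together. We close with lower bounds for the leading term and the remainder, and with the price of a fixed order.

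## 2. Linked Bandits

### 2.1 Problem setting

There are $n\ge2$ independent Bernoulli arms with means $\mu\in[0,1]^n$. The best arm $*$ is unique and has mean $\mu^*$. Put $\Delta_i=\mu^*-\mu_i$ and $\Delta=\min_{i\ne*}\Delta_i$. In a play the agent selects a set of arms. They are sampled in increasing order of index until one returns 1, a *success*, or the set is exhausted. In a *permuted* play the agent also chooses the order.

We write $T$ for the number of plays, and $t_i$ and $X_i$ for the numbers of samples and successes of arm $i$. The samples of each arm are read from an i.i.d. *tape*, whose first $N$ entries contain $X_i(N)$ ones.

A policy is *$\delta$-safe* if on every instance it outputs a wrong arm with probability at most $\delta$. It is *$\delta$-correct* if it also outputs some arm almost surely. Throughout, $\delta\le1/10$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change from line to line.

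### 2.2 Measuring the difficulty of an instance

Let $\mathrm{kl}$ be the Bernoulli relative entropy. Its one-sided versions are

$$\mathrm{kl}_+(p,x)=\int_x^1\frac{(p-y)_+}{y(1-y)}dy,\qquad \mathrm{kl}_-(q,x)=\int_0^x\frac{(y-q)_+}{y(1-y)}dy .$$

They equal $\mathrm{kl}$ when $p>x$ and $q<x$ respectively, and vanish otherwise. Define

$$I(\alpha,\beta;p,q)=\int_0^1\frac{\min\{\alpha(p-y)_+,\ \beta(y-q)_+\}}{y(1-y)}dy .$$

Splitting the integral at any $x\in[0,1]$ gives

$$I(\alpha,\beta;p,q)\le\alpha\,\mathrm{kl}_+(p,x)+\beta\,\mathrm{kl}_-(q,x).\tag{1}$$

For $p\ge q$, equality holds at $x=(\alpha p+\beta q)/(\alpha+\beta)$. Thus $I$ is the usual two-arm information cost (Garivier and Kaufmann, 2016). It is continuous, homogeneous and superadditive in $(\alpha,\beta)$. It is nondecreasing in $\alpha,\beta,p$ and nonincreasing in $q$. For $q<p$, bounding $y(1-y)$ by $p(1-q)$ gives

$$\min\{\mathrm{kl}(p,q),\mathrm{kl}(q,p)\}\ge\frac{(p-q)^2}{2p(1-q)},\qquad I(\alpha,\alpha;p,q)\ge\frac{\alpha(p-q)^2}{4p(1-q)}.\tag{2}$$

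**The leading constant.** For $w\in[0,\infty)^n$ let

$$\Phi(w)=\max_i\Big(w_i+\sum_{j<i}\mu_jw_j\Big),\qquad T^*=\min\{\Phi(w):\ I(w_*,w_i;\mu^*,\mu_i)\ge1\text{ for all }i\ne*\}.$$

Note that $\Phi(w)\ge\max_iw_i$ and $\Phi(w)\ge\sum_i\mu_iw_i$.

**The remainder.** For $i\ne*$ put

$$m_i=\frac{\mu^*(1-\mu_i)}{\Delta_i^2},\qquad d_i=\frac{\Delta_i\log(\mu^*/\mu_i)}{1-\mu_i},\qquad g_i=\lfloor\log_2(\mu^*m_i)\rfloor,$$

with $d_i=\infty$ if $\mu_i=0$. Then $\mu^*m_i\ge1$ and $1/d_i\le m_i$. Both $m_i$ and $1/d_i$ increase with $\mu_i$. We call $g_i\ge0$ the *class* of arm $i$. Sums and maxima involving these quantities range over suboptimal arms.

Let $m=\max_im_i$, $H_g=\sum_{i:g_i=g}\mu_im_i$ and $H_\Sigma=\sum_gH_g$. Let $(k)$ denote the suboptimal arm with the $k$-th largest mean. Define

$$H=m+H_\Sigma,\qquad G=\sum_{g:H_g>0}H_g\log\frac{H_\Sigma}{H_g},\qquad F=\max_k\frac{\log(k+1)}{d_{(k)}},$$

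$$\Lambda=m\log(2+\max_ig_i),\qquad R=H+G+F+\Lambda .$$

The term $G$ is a weighted form of the gap entropy of Chen and Li (2016). The term $F$ is the time needed for the best arm to stand out among arms sampled simultaneously. The term $\Lambda$ is an iterated logarithm for the closest competitor alone. By (2), the vector $w_*=4m$, $w_i=4m_i$ is feasible, so $T^*\le8H$.

### 2.3 Standard tools

With $\vartheta(x)=\arcsin\sqrt x$, the Hellinger and $\chi^2$ bounds on relative entropy give

$$(\vartheta(x)-\vartheta(y))^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{3}$$

We use Chernoff's bound in its maximal form. For $v\ge\mu_i$, the probability that $X_i(N)\ge vN$ for some $N\ge N_0$ is at most $e^{-N_0\mathrm{kl}(v,\mu_i)}$. The lower tail is symmetric.

Suppose some samples are marked, each before its value is seen. Let $X$ count the marked successes, and let $M$ be the sum of the means of the marked samples. Ville's inequality for the supermartingales $e^{X-2M}$ and $e^{M/2-X}$ shows that each of

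$$X\le2M+x,\qquad M\le2X+2x\tag{4}$$

holds at all times with probability at least $1-e^{-x}$.

Our procedures have a parameter $\lambda\ge1$. We write *whp* for "outside an event of probability at most $Ce^{-\lambda}$".

## 3. Sampling strategies

### 3.1 The cost of an allocation

The following observation explains the definition of $\Phi$.

**Lemma 3.1.** *Every policy satisfies $T\ge t_i+\sum_{j<i}X_j$ for all $i$, with equality if arm $i$ was selected in every play. Consequently $\mathbb ET\ge\Phi(\mathbb Et_1,\dots,\mathbb Et_n)$.*

*Proof.* A play cannot both sample $i$ and have a success before $i$. If $i$ is selected, exactly one of the two happens. Take expectations and use $\mathbb EX_j=\mu_j\mathbb Et_j$. ∎

### 3.2 Subroutine for reordering

The subroutine `Reorder` carries out a permuted play. It stores at most one unread sample per arm, and refills the store as in Gupta's `SuffixSample`.

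> **`Reorder`**
> 1. While some arm has no stored sample, play all such arms and store the samples obtained.
> 2. Read the stored samples of the requested arms in the requested order, up to the first success. Remove the samples that were read.

**Lemma 3.2.** *`Reorder` simulates $T'$ permuted plays with $T\le2T'+n$ ordinary plays. Whp, also $T\le5T'+2H+5\lambda$ at all times.*

*Proof.* The simulated policy never sees unread samples, so its observations have the correct law. In each refill, every play except possibly the last has a success. Hence $T$ is at most $T'$ plus the number of successes drawn. At most $T'$ successes are read and at most $n$ are unread, which gives the first bound.

By (4), whp the means of the samples read sum to at most $2T'+2\lambda$. The unread samples add at most $\sum_{i=1}^n\mu_i\le H$. Applying (4) to the samples drawn gives the second bound. ∎

### 3.3 Confidence bounds with shared weights

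A *run* is a sequence of plays, not necessarily consecutive, with its own tapes and counts. For $k\ge0$, *window $k$* of arm $i$ opens when $X_i$ reaches $2^k-1$. It consists of all later entries of that arm's tape. On opening, it receives the weight

$$\pi_{ik}=\frac1{2(k+1)(k+2)}+\frac{r2^k}{8B}.$$

Here $B$ is the current budget, and $i$ is the $r$-th arm to open window $k$ in this run. The second term is the *bonus*. It is included only if $k\ge1$ and the algorithm says so. It shifts confidence towards the scales on which many plays have been spent.

In every use below, all bonuses of a given arm have the same $B$, and are awarded while the run has at most $2B$ successes. If $n_k$ arms have opened window $k$, then $\sum_{k\ge1}n_k2^{k-1}\le\sum_jX_j$. So the bonuses of one arm total at most $1/2$, and $\sum_k\pi_{ik}\le1$.

Suppose the first $N$ entries of window $k$ have been sampled and contain at most $h2^k$ ones, where $h\ge1$ is an integer with $h2^k\le N$. We then say that arm $i$ holds the *certificate*

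$$(N,v,\rho)=\Big(N,\ \frac{h2^k}N,\ \log\frac{h(h+1)}{\pi_{ik}}\Big).$$

**Lemma 3.3.** *For any $y$, the probability that arm $i$ ever holds a certificate with $N\,\mathrm{kl}_-(v,\mu_i)\ge y+\rho$ is at most $e^{-y}$. This remains true conditionally on the tape of any other arm.*

*Proof.* Condition on the history when window $k$ opens. Its weight is then fixed and its entries are i.i.d. Fix $h$, and let $N_0$ be the least $N$ satisfying the inequality, if there is one. Any such certificate forces the first $N_0$ entries to contain at most $h2^k$ ones. By Chernoff's bound this has probability at most $e^{-y}\pi_{ik}/(h(h+1))$. Sum over $h$ and $k$ and take expectations. ∎

For a suboptimal arm let $\rho_i=\log(1/\pi_{ig_i})$ if window $g_i$ has opened, and $\rho_i=0$ otherwise. Always

$$\rho_i\le3\log(g_i+2),\qquad m_i\rho_i\le3\Lambda.\tag{5}$$

The next lemma says that accurate certificates arrive quickly. Its proof is in the Appendix.

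**Lemma 3.4.** *Let $0<\eta\le1/2$ and $v_i=\mu_i+\eta\Delta_i$. Then $\mathrm{kl}(v_i,\mu_i)\ge\eta^2d_i/2$. Moreover, there are functions $W_i\ge0$ of the tapes, for $i\ne*$, with the following properties.*

*(a) For every $x\ge0$, once $t_i\ge x+W_i$, window $g_i$ is open and arm $i$ holds a certificate with $N\ge x$, $v\le v_i$ and $\rho\le\rho_i+\sqrt{8N/m_i}$.*

*(b) Whp, $\max_iW_i+\sum_i\mu_iW_i\le C\eta^{-2}(\lambda H+F)$.*

The bonuses keep the total penalty near $G$, in whatever order the windows open.

**Lemma 3.5.** *Let $S$ be a set of suboptimal arms whose windows $g_i$ received bonuses with a common $B\ge H$. Then $\sum_{i\in S}\mu_im_i\rho_i\le G+17\sqrt{BH}$.*

*Proof.* Put $\kappa=\sqrt{B/H}$ and $y_g=\log(\kappa H_\Sigma/H_g)\ge0$. The arms of $S$ in class $g$ have distinct ranks $r$. They satisfy $\rho_i\le\log(8B/(r2^g))$ and $\mu_im_i\le2^{g+1}$. Since $\sum_{r\ge1}(\log(x/r))_+\le x$,

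$$\sum_{i\in S,\ g_i=g}\mu_im_i(\rho_i-y_g)_+\le16Be^{-y_g}=\frac{16BH_g}{\kappa H_\Sigma}.$$

Sum over $g$ and add $\sum_gH_gy_g\le G+H\kappa$. ∎

## 4. Pool elimination: using `Reorder`

Within a run, let $U_i$ be the largest $x\in[0,1]$ such that $N\,\mathrm{kl}_-(v,x)\le\lambda+\rho$ for all certificates held by arm $i$. This upper confidence bound never increases. The function $\mathrm{kl}_-(v,\cdot)$ is convex and vanishes at zero, so $\mathrm{kl}_-(v,\mu^*)\ge y\,\mathrm{kl}_-(v,\mu^*/y)$ for $y\ge1$. Lemma 3.3 therefore gives

$$\mathbb P(U_*<\mu^*/y\text{ at some time})\le e^{-y\lambda}\qquad(y\ge1).\tag{6}$$

The algorithm tries increasing budgets. A union bound over these budgets would charge every arm an iterated logarithm. To avoid this, eliminations persist, and each arm receives bonuses in only one epoch of an elimination run. A pool of limited size ensures that few surviving arms have used up that opportunity.

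> **`PoolElimination`$(\delta)$.** All plays are made through `Reorder`. Let $\lambda=\lceil\log(C_0/\delta)\rceil$ for a large universal constant $C_0$. Let $\psi(x)=2\lambda+2\log\log(e+x)$ and $u=0$. For $B=100,100^2,\dots$, perform the following *epoch*.
>
> 1. **Propose.** Start a new run, with bonuses for all $k\ge1$. Make $B$ plays of all arms, each in decreasing order of the current $U_i$. Among the arms with $t_i\ge B/2$, let $a$ maximize $X_i(B/2)$. If there is no such arm, choose $a$ arbitrarily.
> 2. **Measure.** Sample $a$ alone $B$ times, obtaining $X$ successes. Let $x$ be the smallest number in $[0,1]$ with $B\,\mathrm{kl}_+(X/B,x)\le\psi(X)$. Set $u\leftarrow\max(u,x)$. If $u=0$, end the epoch.
> 3. **Eliminate.** Let $b$ be the power of two with $1/b<u\le2/b$. Resume the run labelled $b$, or start it if it is new. An arm is *live* if $U_i\ge u$ in this run. The *pool* consists of the live arms with $X_i\ge\lambda$. Repeat $B$ times:
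>    - If no arm other than $a$ is live, stop and output $a$.
>    - If the pool has more than $b$ arms, play the pool without $a$. Otherwise play all live arms except $a$.
>
>    In this step, window $k$ of an arm receives a bonus if $2^k-1\ge\lambda$ and the arm had $X_i<\lambda$ when the step began.

An arm that stops being live in a run never becomes live again in that run. A play has at most one success, so the pool never has more than $b+1$ arms.

### 4.1 Play complexity analysis

**Theorem 4.1.** *`PoolElimination`$(\delta)$ is $\delta$-safe. With probability at least $1-\delta$, it outputs the best arm within*

$$C\big(H\log(1/\delta)+G+F+\Lambda\big)$$

*plays.*

*Proof.* It suffices to prove both claims whp and then choose $C_0$.

**Safety.** Step 2 produces $x>\mu^*$ only if $X>B\mu^*$ and $B\,\mathrm{kl}_+(X/B,\mu^*)>\psi(B\mu^*)$. Since $\mu_a\le\mu^*$, this has probability at most

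$$\min\{B\mu^*,\ e^{-2\lambda}/\log^2(e+B\mu^*)\}.$$

For $B\mu^*<1$ the minimum is at most $e^{-\lambda}\sqrt{B\mu^*}$. Summing over epochs shows that whp $u\le\mu^*$ at all times.

On this event, only runs with $b>1/\mu^*$ are used. In run $b$ we have $u\le\mu^*/y_b$, where $y_b=\max(1,b\mu^*/2)$. Summing (6) over these powers of two shows that whp the best arm is always live. No other arm can then be output.

**Samples of suboptimal arms.** Fix the first epoch with $B\ge C_1(\lambda H+R)$, where $C_1$ is a sufficiently large universal constant. We show that whp the algorithm stops by the end of this epoch.

Let $z=\mu^*-\Delta/2$, and apply Lemma 3.4 with $\eta=1/4$. By (2), $\mathrm{kl}_-(v_i,z)\ge1/(32m_i)$. Also

$$\frac N{32m_i}>\lambda+\rho_i+\sqrt{8N/m_i}\qquad\text{whenever }N\ge Cm_i(\lambda+\rho_i).$$

Thus, in any run, arm $i\ne*$ is sampled while $U_i\ge z$ at most

$$W_i+Cm_i(\lambda+\rho_i)\tag{7}$$

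times. Put $Q=\lambda H+R+\sqrt{BH}$. The ratio $Q/B$ is as small as we wish when $C_1$ is large.

**Step 1 proposes the best arm.** Whp $U_*\ge\mu^*$ throughout this run. A play that misses the best arm then has a success at a suboptimal arm with $U_i\ge z$. By (4), (7) and Lemmas 3.4 and 3.5, whp there are at most $CQ\le B/2$ such successes. Here we used that arms of class zero have $\rho_i=\log4$. Hence $t_*\ge B/2$.

By Chernoff's bound and (2), $X_*(B/2)\le zB/2$ has probability at most $e^{-B/(16m)}$. The first claim of Lemma 3.4, with $\eta=1/2$, gives

$$\mathbb P\big(X_{(k)}(B/2)\ge zB/2\big)\le e^{-Bd_{(k)}/16}\le e^{-\lambda}(k+1)^{-2}.$$

So whp $a=*$.

**Step 2 gives $u\ge z$.** If $a=*$, then whp $B(\mu^*-\Delta/4)\le X\le3B\mu^*$. By (2), $B\,\mathrm{kl}_+(X/B,z)\ge B/(32m)$. Since $B\mu^*\le2^{1+\max_ig_i}B/m$,

$$\psi(X)\le2\lambda+C\Lambda/m+C\sqrt{B/m}<B/(32m).$$

Hence $u\ge z$.

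**Step 3 stops.** Now $\mu^*/2\le u\le\mu^*$, so $1/\mu^*<b\le4/\mu^*$. There are two such values of $b$, and whp Lemma 3.4(b) holds for both runs. Every arm sampled in this step is suboptimal and has $U_i\ge z$, so (7) applies. We bound $\sum\mu_im_i\rho_i$ over these arms in three parts.

- The arms initially in the pool contribute at most $3(b+1)\mu^*\Lambda\le15\Lambda$, by (5).
- The arms with $2^{g_i}-1<\lambda$ have $\rho_i\le C\lambda$, and contribute at most $C\lambda H$.
- For every other arm, window $g_i$ either stays closed or opens during this step with a bonus. Lemma 3.5 covers these arms.

By (4), whp this step has $Y\le CQ$ successes. It remains to count the plays without a success.

Suppose all $B$ plays are made. Some suboptimal arm is live at the start of each of them, and it is sampled in every unsuccessful play of all live arms. By (5) and (7), there are at most $CQ$ such plays.

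Each remaining unsuccessful play samples at least $b$ pool arms. Through window zero, a pool arm holds the certificate $(t_i,\ X_i/t_i,\ \log(4X_i(X_i+1)))$. The arm is live and has $X_i\ge\lambda$, so (2) gives

$$\frac{(ut_i-X_i)_+^2}{2ut_i}\le\lambda+\log(4X_i(X_i+1))\le4X_i.$$

Hence $t_i\le10X_i/u\le10bX_i$. An arm therefore receives at most $10bX_i$ samples while in the pool, where $X_i$ is its final count. Earlier epochs contributed at most $B/99$ successes to the run. So there are at most $10(Y+B/99)$ plays of this last kind.

Altogether $B\le CQ+10B/99$, which is false for large $C_1$. The algorithm thus stops within $4B\le400C_1(\lambda H+R)$ permuted plays. Lemma 3.2 completes the proof. ∎

### 4.2 Comparison with earlier bounds

We read iterated logarithms as at least one. By Gibbs' inequality,

$$G\le\sum_i\mu_im_i\log(1/p_{g_i})\qquad\text{whenever }p_g\ge0,\ \sum_gp_g\le1.\tag{8}$$

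**Comparison with `LinkedEGE`.** Let $L_i=\log(\delta^{-1}\log\Delta_i^{-1})$. Theorem 4.1 of Gupta (2018) gives, with probability $1-\delta$, a bound of order

$$\max_i\frac{L_i}{\Delta_i^2}+\sum_i\frac{\mu_iL_i}{\Delta_i^2}+L\Big(\sum_i\frac{L_i}{\Delta_i^2}\Big)^{1/2}.\tag{9}$$

Take $p_g=1/((g+1)(g+2))$ in (8), and use $m_i\le\mu^*/\Delta_i^2$. This shows that $HL+G+\Lambda$ is at most $C\mu^*$ times the first two terms of (9). Also $1/d_i\le\mu_i/\Delta_i^2+1/\Delta_i$ and $\log(k+1)\le\sqrt k$, so

$$F\le\sum_i\mu_i\Delta_i^{-2}+\Big(\sum_i\Delta_i^{-2}\Big)^{1/2}.$$

Our bound is therefore at most a constant times (9) on every instance. For $\mu=(2/n,1/n,\dots,1/n)$ it is $O(n(L+\log n))$, while (9) has order at least $n^2L$.

**Comparison with standard bandits.** Let $\widetilde H=\sum_i\Delta_i^{-2}$, and let $\mathrm{Ent}$ be the entropy of the shares of $\widetilde H$ carried by the dyadic groups of gaps. With single-arm plays, Aronow, Kallus and Lopatto (2026, Theorem 1.2) achieve expected cost

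$$O\big(\widetilde H(L+\mathrm{Ent})+\Delta^{-2}\log\log\Delta^{-1}\big).$$

Each dyadic group meets at most three of our classes, so (8) gives $G\le\widetilde H(\mathrm{Ent}+\log3)$. Also $H\le2\widetilde H$, $F\le\widetilde H$ and $\Lambda\le C\Delta^{-2}\log\log\Delta^{-1}$. So $HL+R$ never exceeds their bound by more than a constant factor. In the example above, their bound has order $n^3L$.

## 5. Repeated trials: using `PoolElimination`

We now take the output $a$ of `PoolElimination` as a candidate and test it repeatedly. Each test plays all unfinished arms in their given order, which is the equality case of Lemma 3.1. Only the budget and the candidate's share of it need to be tuned, since every other arm decides for itself when it is finished.

In this section, $\epsilon$ is the reciprocal of an integer and is smaller than a suitable universal constant. Within a trial, $\lambda=1/\epsilon$.

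### 5.1 A single trial

> **`Trial`$(a,B,f,\ell)$**, where $B\ge1$, $f\in\{\epsilon,2\epsilon,\dots,1\}$ and $\ell>0$.
>
> 1. Sample $a$ alone $A_0=\lceil\epsilon B\rceil$ times, with empirical mean $\hat p$. Put $\xi=\sqrt{\lambda/A_0}$, and define $u$ by $\vartheta(u)=(\vartheta(\hat p)-2\xi)_+$.
> 2. Start a new run, with bonuses for all $k\ge1$. Arm $a$ is *finished* after $A=\lceil fB\rceil$ samples. Any other arm is finished once it holds a certificate with $I(A,N;u,v)\ge\ell+\rho$. Repeatedly play all unfinished arms, for at most $\lfloor B\rfloor$ plays.
> 3. The trial *passes* if all arms finish and $X_a(A)\ge uA$.

**Lemma 5.1.** *(a) If $a\ne*$, the trial passes with probability at most $e^{-\ell}$.*

*(b) Suppose $a=*$, $B\ge\epsilon^{-10}R$ and $T^*\ell\le(1-30\epsilon)B$. For some $f$ depending only on $\mu,B,\ell,\epsilon$, the trial passes with probability at least $1-\epsilon^7$.*

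*Proof.* (a) Condition on $u$ and let $y=A\,\mathrm{kl}_+(u,\mu^*)$. Since $\mu_a\le\mu^*$, the event $X_a(A)\ge uA$ has probability at most $e^{-y}$, and we may assume $y<\infty$. By (1), the best arm finishes only with a certificate satisfying $N\,\mathrm{kl}_-(v,\mu^*)\ge\ell-y+\rho$. Given the tape of $a$, this has probability at most $e^{y-\ell}$ by Lemma 3.3. Multiply the two bounds.

(b) **The threshold.** By Chernoff's bound and (3), whp both $\vartheta(\hat p)$ and $\vartheta(X_*(A)/A)$ are within $\xi$ of $\vartheta(\mu^*)$. Then $X_*(A)\ge uA$ and $0\le\vartheta(\mu^*)-\vartheta(u)\le3\xi$. The identity $\sin^2\alpha-\sin^2\beta=\sin(\alpha-\beta)\sin(\alpha+\beta)$ gives

$$\frac{(\mu^*-u)^2}{\mu^*(1-u)}\le36\xi^2\le\frac{36\epsilon^8}H.\tag{10}$$

The left side decreases in $u$, and at $u=\mu^*-\epsilon\Delta/2$ it is at least $\epsilon^2/(4m)$. Hence $\mu^*-u\le\epsilon\Delta/2$.

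**A stable allocation.** Take a minimizer in the definition of $T^*$. Increase $w_*$ by $\epsilon T^*$, and replace every other $w_i$ by $\min(w_i,4m_i/\epsilon)$. If $w_i$ is reduced, then $T^*>4m_i/\epsilon$, so the new $w_*$ and $w_i$ both exceed $4m_i$. By (2), the new vector is still feasible. It satisfies $\Phi(w)\le(1+\epsilon)T^*\le16H$.

Let

$$v_i=\mu_i+\epsilon^3\Delta_i,\qquad q=\mu_i+\epsilon^2\Delta_i,\qquad p=\mu^*-(\mu^*-u)/\epsilon.$$

We have $q\ge\epsilon^2\mu^*$, $1-q\ge(1-\mu_i)/2$, $p\ge\mu^*/2$ and $1-p\ge1-u>0$. So (3) and (10) give

$$w_i\,\mathrm{kl}(\mu_i,q)\le\frac{4m_i}\epsilon\cdot\frac{2\epsilon^2}{m_i}=8\epsilon,\qquad w_*\,\mathrm{kl}(\mu^*,p)\le16H\cdot\frac{72\epsilon^6}H\le\epsilon.$$

For $y\in[q,p]$ we have $u-y\ge(1-\epsilon)(\mu^*-y)$ and $y-v_i\ge(1-\epsilon)(y-\mu_i)$. The last display shows that the part of the integral $I(w_*,w_i;\mu^*,\mu_i)$ outside $[q,p]$ is at most $9\epsilon$. Therefore

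$$I(w_*,w_i;u,v_i)\ge(1-\epsilon)(1-9\epsilon)\ge1-10\epsilon.\tag{11}$$

**Sample counts.** Put $\ell'=\ell/(1-10\epsilon)$. The hypothesis on $\ell$ implies

$$\Phi(w)\ell'/(1-\epsilon)\le(1-18\epsilon)B.\tag{12}$$

We can thus choose $f$ so that $w_*\ell'+2\epsilon B\le A\le w_*\ell'+4\epsilon B$.

Since $u-v_i\ge\Delta_i/2$, inequality (2) gives $I(\alpha,\alpha;u,v_i)\ge\alpha/(16m_i)$. By (11) and superadditivity, a certificate with $v\le v_i$ finishes arm $i$ if

$$A\ge w_*\ell'+16m_i\rho\qquad\text{and}\qquad N\ge w_i\ell'+16m_i\rho.\tag{13}$$

Apply Lemma 3.4 with $\eta=\epsilon^3$. Its certificates satisfy $16m_i\rho\le\epsilon N+D_i$, where

$$D_i=16m_i\rho_i+512m_i/\epsilon\le\epsilon B.$$

Every certificate held in the run has $N\le B$, so the first condition in (13) holds for them. The second holds when $N\ge(w_i\ell'+D_i)/(1-\epsilon)$. Consequently $t_i\le s_i+e_i$ throughout the run, where

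$$s_i=\Big\lfloor\frac{w_i\ell'}{1-\epsilon}\Big\rfloor,\quad e_i=W_i+2D_i+2\quad(i\ne*),\qquad s_*=A,\quad e_*=0.$$

The vector $s$ is deterministic, and (12) gives $\Phi(s)\le(1-14\epsilon)B$. By (5) and Lemmas 3.4 and 3.5, whp

$$\max_ie_i+\sum_i\mu_ie_i\le C\epsilon^{-7}R+C\sqrt{BH}\le\epsilon B.$$

**Play count.** The variables $X_1(s_1),\dots,X_n(s_n)$ are independent, with total variance at most $\Phi(s)\le B$. By Kolmogorov's maximal inequality, outside an event of probability $1/(\epsilon^2B)\le\epsilon^8$,

$$\sum_{j<i}X_j(s_j)\le\sum_{j<i}\mu_js_j+\epsilon B\qquad\text{for all }i.$$

By (4), whp the samples beyond the $s_j$-th, over all arms $j$, contain at most $2\epsilon B+\lambda\le3\epsilon B$ successes.

Suppose arm $i$ is unfinished after $\lfloor B\rfloor$ plays. It was selected in every play, so Lemma 3.1 gives

$$\lfloor B\rfloor=t_i+\sum_{j<i}X_j\le\Phi(s)+5\epsilon B\le(1-9\epsilon)B.$$

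This is impossible. The excluded events have total probability at most $Ce^{-1/\epsilon}+\epsilon^8\le\epsilon^7$. ∎

### 5.2 Play complexity analysis

The algorithm keeps its parameters after a pass and changes them after a failure. Every pass counts as evidence, whichever parameters produced it.

> **`RepeatedTrials`$(\delta,\epsilon)$.** Let $K=\epsilon^{-3}$.
>
> 1. Run `PoolElimination`$(\epsilon^3)$. Let $a$ be its output and $B_0$ its number of ordinary plays.
> 2. For $k=0,1,\dots$, put $B_k=(1+\epsilon)^kB_0$ and $\ell_k=L/K+\log(2(k+1)^2/\epsilon)$. For $f=\epsilon,2\epsilon,\dots,1$ in turn, repeat `Trial`$(a,B_k,f,\ell_k)$ until it fails.
> 3. As soon as $K$ trials have passed in total, stop and output $a$.

**Theorem 5.2.** *For every $\epsilon\in(0,1]$ and $\delta\le1/10$ there is a $\delta$-correct algorithm, given only $n,\epsilon,\delta$, such that on every instance*

$$\mathbb ET\le(1+\epsilon)\,T^*\log(1/\delta)+C\epsilon^{-13}R.$$

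*Proof.* It suffices to prove this for small $\epsilon$ as above, with $1+C\epsilon$ in place of $1+\epsilon$. We first analyze one copy of `RepeatedTrials`.

**Safety.** Condition on step 1 and suppose $a\ne*$. The parameter pairs $(k,f)$ of the $K$ passes determine the whole sequence of passes and failures. Summing over these lists and using Lemma 5.1(a), the probability of stopping is at most

$$\Big(\sum_{k,f}e^{-\ell_k}\Big)^K\le e^{-L}=\delta.$$

**Cost.** By Theorem 4.1, with probability at least $1-\epsilon^3$ we have $a=*$ and $B_0\le\epsilon^{-10}R$. We also need a lower bound on $B_0$. Apply Theorem 6.1 below, whose proof does not use this section, to `PoolElimination`$(\epsilon^3)$ cut off after $\lfloor\epsilon^6T^*\rfloor$ plays. With Pinsker's inequality it gives

$$\mathbb P(a=*,\ B_0\le\epsilon^6T^*)\le2\epsilon^3.$$

Assume from now on that $a=*$ and $\epsilon^6T^*<B_0\le\epsilon^{-10}R$. Then $k\le B_k/(\epsilon B_0)\le\epsilon^{-7}B_k/T^*$, so

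$$2T^*\log(k+1)\le2T^*\sqrt k\le\epsilon B_k+\epsilon^{-8}T^*.$$

Since $T^*\le8R$, it follows that $T^*\ell_k\le T^*L/K+2\epsilon B_k$ whenever $B_k\ge\epsilon^{-10}R$. Lemma 5.1(b) therefore applies at the first $k$ with

$$B_k\ge\bar B:=\max\Big\{\epsilon^{-10}R,\ \frac{T^*L}{K(1-32\epsilon)}\Big\}.$$

This $k$ has $B_k\le(1+\epsilon)\bar B$. With probability at least $1-K\epsilon^7$, the algorithm never moves beyond the pair $(k,f)$ supplied by the lemma.

In that case the passed trials cost at most $K(1+2\epsilon)B_k$ plays. Each earlier pair has at most one failed trial, and these cost at most

$$\epsilon^{-1}\sum_{k'\le k}3B_{k'}\le6\epsilon KB_k$$

plays. Since $3\epsilon^3+K\epsilon^7\le\epsilon^2$, with probability at least $1-\epsilon^2$ the copy stops within

$$(1+C\epsilon)(T^*L+\epsilon^{-13}R)\tag{14}$$

plays.

**Expectation.** We interleave copies, as Chen and Li (2015) do, but give almost all plays to the first. Run independent copies $j=1,2,\dots$ with error levels $2^{-j}\delta$, and return the first answer. Copy $j$ receives the plays whose index is divisible by $\epsilon^{-(j-1)}$ but not by $\epsilon^{-j}$. The combined policy is $\delta$-safe.

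Copy $j$ makes its $x$-th play by time $x\epsilon^{-(j-1)}/(1-\epsilon)$. The probability that copies $1,\dots,j-1$ all miss their bounds (14) is at most $\epsilon^{2(j-1)}$. Hence

$$\mathbb ET\le(1+C\epsilon)\sum_{j\ge1}\epsilon^{j-1}\big(T^*(L+j)+\epsilon^{-13}R\big)\le(1+C\epsilon)T^*L+C\epsilon^{-13}R.$$

In particular, the policy stops almost surely. ∎

Taking $\epsilon=1$ gives $\mathbb ET=O(HL+R)$, so the comparisons of Section 4.2 also hold in expectation. Taking $\epsilon=L^{-1/14}$ gives $\mathbb ET\le T^*L+CRL^{13/14}$.

## 6. Lower Bounds for Linked Bandits

A linked policy is a particular adaptive sampling rule. We may therefore use the change-of-measure inequality (Kaufmann, Cappé and Garivier, 2016, Lemma 1). For mean vectors $\mu,\nu$ and an event $\mathcal E\subseteq\{T<\infty\}$ determined by the history up to stopping,

$$\sum_{i=1}^n\mathbb E_\mu[t_i]\,\mathrm{kl}(\mu_i,\nu_i)\ge\mathrm{kl}\big(\mathbb P_\mu(\mathcal E),\mathbb P_\nu(\mathcal E)\big).\tag{15}$$

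It follows from the chain rule and data processing at a finite horizon, followed by a limit. In particular, the policy need not stop under $\nu$.

If $\nu_i\ge\nu_*$ for some $i\ne*$, then a $\delta$-safe policy outputs $*$ under $\nu$ with probability at most $\delta$. Indeed, $\nu$ is a limit of instances whose unique best arm is not $*$, and finite-horizon probabilities are continuous in the means.

**Theorem 6.1.** *Every $\delta$-safe policy satisfies $\mathbb E_\mu T\ge T^*\,\mathrm{kl}_+(\mathbb P_\mu(\text{output }*),\delta)$. In particular, every $\delta$-correct policy satisfies*

$$\mathbb E_\mu T\ge T^*\,\mathrm{kl}(1-\delta,\delta)\ge T^*\log\frac1{2.4\delta}.$$

*Proof.* Assume $\mathbb E_\mu T<\infty$, and let $\tau_i=\mathbb E_\mu t_i$. Lemma 3.1 gives $\Phi(\tau)\le\mathbb E_\mu T$. By homogeneity and the definition of $T^*$, some $i\ne*$ has $I(\tau_*,\tau_i;\mu^*,\mu_i)\le\mathbb E_\mu T/T^*$. Obtain $\nu$ by moving both $\mu^*$ and $\mu_i$ to a point of $[\mu_i,\mu^*]$ at which (1) is an equality. Apply (15) to the event that $*$ is output. The last inequality in the statement is the standard bound on $\mathrm{kl}(1-\delta,\delta)$. ∎

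By Theorems 5.2 and 6.1, the optimal expected number of plays is $(1+o(1))T^*L$ as $\delta\to0$, for every instance and every order.

For the remainder we average over orderings, since a policy could be tuned to one labelling of the arms. The argument for $G$ adapts the Gaussian proofs of Aronow, Kallus and Lopatto (2026) and of Yao, Zhao and Zhou (2026). Part (b) is a version of Farrell's (1964) bound.

**Theorem 6.2.** *Consider any $\delta$-correct policy.*

*(a) Its expected number of plays $\bar T$, averaged over the $n!$ orderings of $\mu$, is at least $c(1-\mu^*)(HL+G+F)$.*

*(b) There is a sequence of two-arm instances with $\mu^*=1/2$ and $\Delta\to0$ along which $\mathbb ET\ge c\Lambda$.*

*Proof.* Assume $\mu^*<1$ and $\bar T<\infty$. Order the arms uniformly at random before running the policy. This gives a $\delta$-correct sampling rule that is symmetric under relabelling. Let $\tau_i$ be its expected sample counts. Then $\bar T\ge\max_i\tau_i$ and $\bar T\ge\sum_i\mu_i\tau_i$.

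Put $\tilde m_i=(1-\mu^*)m_i$ and $\gamma_i=\tau_i/\tilde m_i$. By (3), $\mathrm{kl}(\mu_i,\mu^*)\le1/\tilde m_i$.

**The term $HL$.** Raising $\mu_i$ to $\mu^*$ in (15) gives $\gamma_i\ge\mathrm{kl}(1-\delta,\delta)\ge L/2$. Hence $\bar T\ge c(1-\mu^*)HL$.

**The term $F$.** Among the arms $(1),\dots,(k)$, some arm $i$ is output under $\mu$ with probability at most $\delta/k$. Once the means of $i$ and $*$ are exchanged, it is output with probability at least $1-\delta$. Apply (15) from the exchanged instance to $\mu$:

$$c\log(k+1)\le\mathrm{kl}(1-\delta,\delta/k)\le\bar T\Delta_i\log\frac{\mu^*(1-\mu_i)}{\mu_i(1-\mu^*)}\le\bar T\Big(d_i+\frac{\Delta_i^2}{1-\mu^*}\Big)\le\frac{\bar Td_{(k)}}{1-\mu^*}.$$

The last step uses $\Delta_i^2\le\mu^*d_i$.

**The term $G$.** Cut the rule off just before it takes more than $\tilde m_i/50$ samples of arm $i$, and again raise $\mu_i$ to $\mu^*$. By (15) and Pinsker's inequality, under $\mu$ the rule outputs $*$ with $t_i\le\tilde m_i/50$ with probability at most $\delta+1/10$. Together with correctness and Markov's inequality, this gives

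$$\mathbb P_\mu\big(T<\infty,\ \tilde m_i/50\le t_i\le10x\tilde m_i\big)\ge1/2\qquad\text{for }x\ge\gamma_i.\tag{16}$$

From each nonempty class $g$ choose an arm with the smallest $\gamma_i$, and call this value $\gamma^{(g)}$. Fix $x\ge1$. Let $S$ consist of the chosen arms with $\gamma_i\le x$, and suppose it is nonempty. Let $j\in S$ have the smallest mean, and obtain $\nu$ from $\mu$ by raising $\mu_j$ to $\mu^*$.

For $i\in S$, consider the instance with $\mu_i$ and $\mu_j$ exchanged. By symmetry and (16), the event

$$\mathcal E_i=\{T<\infty,\ \tilde m_i/50\le t_j\le10x\tilde m_i\}$$

has probability at least $1/2$ there. The left side of (15), from this instance to $\nu$, is

$$\tau_i\,\mathrm{kl}(\mu_i,\mu^*)+\tau_j\,\mathrm{kl}(\mu_j,\mu_i)\le\gamma_i+\gamma_j\le2x.$$

Hence $\mathbb P_\nu(\mathcal E_i)\ge e^{-4x}/4$. The arms of $S$ lie in distinct classes, so at most $2+\log_2(500x)$ of these events occur together. It follows that

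$$\#\{g:\gamma^{(g)}\le x\}\le Ce^{5x}.\tag{17}$$

Thus $\sum_ge^{-6\gamma^{(g)}}\le C$, and (8) yields

$$G\le6\sum_gH_g\gamma^{(g)}+CH\le\frac{6\bar T}{1-\mu^*}+CH.$$

The three bounds together prove (a).

For (b), take one instance $(1/2,1/2-\Delta)$ for each class $g$, without relabelling, and let $\gamma^{(g)}=\mathbb Et_2/\tilde m_2$ on that instance. The proof of (16) is unchanged. The common reference $\nu=(1/2,1/2)$ then gives (17) again. So $\gamma^{(g)}\ge\frac16\log g$ for infinitely many $g$, and $\mathbb ET\ge m\gamma^{(g)}/2$. ∎

**Comparison with the earlier lower bound.** Gupta (2018, Section 5) states a lower bound of order at least $L\sum_i\mu_i\Delta_i^{-2}$. The example in Section 4.2 shows that it cannot hold with a universal constant. Its derivation uses $\mathbb Et_i=\Omega(L\Delta_i^{-2})$, whose constant degenerates as Bernoulli means tend to zero.

### 6.1 Unordered linked bandits

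Gupta argued that permuted plays do not change the order of magnitude of the complexity. They do change the constant.

**Corollary 6.3.** *Every $\delta$-correct policy with permuted plays satisfies*

$$\mathbb ET\ge\tfrac12\Big(T^*\log\frac1{2.4\delta}-n\Big).$$

*The factor $1/2$ cannot be increased.*

*Proof.* The inequality follows from Lemma 3.2 and Theorem 6.1.

For sharpness, note that $I(\alpha,\beta;1,0)\le(\alpha+\beta)\log2$, with equality when $\alpha=\beta$. For $\mu=(1,0)$ we have $\Phi(w)=w_1+w_2$, so $T^*=1/\log2$. For $\mu=(0,1)$ we have $\Phi(w)=\max(w_1,w_2)$, so $T^*=1/(2\log2)$. A permuted policy can run the algorithm of Theorem 5.2 in reversed order, which halves the leading constant on $(1,0)$. ∎

## 7. Related work

The closest work is Gupta (2018), which introduced the model and the suffix sampling used in `Reorder`. Zhong, Cheung and Tan (2020) study the related problem of finding the best list of a fixed length under cascading feedback. Ordering arms by KL upper confidence bounds, as in our proposal step, is due to Kveton et al. (2015). Vial et al. (2022) showed the importance of variance-sensitive bounds for regret in that model.

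Exact leading constants go back to Chernoff (1959), and were obtained for standard best arm identification by Garivier and Kaufmann (2016). Our $T^*$ is their characteristic time with the total sample count replaced by $\Phi$. That some such constant governs a fixed instance is to be expected from this theory. The new points are its explicit form and its attainment with a remainder that is uniform over all instances. For standard bandits, finite-confidence analyses of asymptotically optimal methods include Degenne, Koolen and Ménard (2019) and Barrier, Garivier and Kocák (2022).

Karnin, Koren and Somekh (2013) and Jamieson et al. (2014) proved bounds with one iterated logarithm per arm. Chen and Li (2016) conjectured that gap entropy is the correct replacement. Aronow, Kallus and Lopatto (2026) and Yao, Zhao and Zhou (2026) proved this. Assigning error probability in proportion to the share of a guessed budget is an idea of Chen, Li and Qiao (2017). Our bonuses are an online version of it, and the pool is our way of avoiding a union bound over budgets.

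Finding a candidate first and verifying it afterwards follows Karnin (2016). The constraint $\Phi(w)\le1$ and the factor two have counterparts in single-item prophet inequalities; see Alaei (2014).

## 8. Discussion and Future work

The cost of confidence in a linked bandit is $T^*\log(1/\delta)$. When $\mu^*$ is bounded away from one, the further cost of not knowing the instance is described by $R$, in the sense of Theorems 5.2 and 6.2.

Several questions remain. We have not optimized the factor $\epsilon^{-13}$, and the constants are too large to recommend these algorithms in practice. As $\mu^*\to1$ the leading constant stays exact, but our lower bound on the remainder degenerates. For permuted plays we have located the leading constant between $T^*/2$ and $T^*$, and a uniform analogue of Theorem 5.2 with the exact permuted constant is left open.

## References

- S. Alaei. Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.
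- P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- A. Barrier, A. Garivier and T. Kocák. A non-asymptotic approach to best-arm identification for Gaussian bandits. *AISTATS*, 2022.
- L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
- L. Chen and J. Li. Open problem: best arm identification: almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.
- L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.
- H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.
- R. Degenne, W. M. Koolen and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.
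- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- A. Gupta. Best arm identification in linked bandits. arXiv:1811.07476, 2018.
- K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil' UCB: an optimal exploration algorithm for multi-armed bandits. *COLT*, 2014.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- B. Kveton, C. Szepesvári, Z. Wen and A. Ashkan. Cascading bandits: learning to rank in the cascade model. *ICML*, 2015.
- D. Vial, S. Sanghavi, S. Shakkottai and R. Srikant. Minimax regret for cascading bandits. *NeurIPS*, 2022.
- J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
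- Z. Zhong, W. C. Cheung and V. Y. F. Tan. Best arm identification for cascading bandits in the fixed confidence setting. *ICML*, 2020.

## A. Proof of Lemma 3.4

If $\mu_i=0$, then $\mathrm{kl}(v_i,\mu_i)=\infty$. Otherwise,

$$\mathrm{kl}(v_i,\mu_i)\ge\frac1{1-\mu_i}\int_{\mu_i}^{v_i}\frac{v_i-y}y\,dy\ge\frac{(v_i-\mu_i)\log(v_i/\mu_i)}{2(1-\mu_i)}\ge\frac{\eta^2d_i}2.$$

The middle step is Chebyshev's integral inequality for the decreasing functions $v_i-y$ and $1/y$. The last step uses concavity of the logarithm.

Let $O_i$ be the tape position at which window $g_i$ opens, with $O_i=0$ if $g_i=0$. Let $Z_i$ be the largest $N$ for which the first $N$ entries of this window contain more than $v_iN$ ones, or zero if there is none. Define

$$W_i=O_i+Z_i+m_i/\eta+2.$$

**Proof of (a).** Put

$$N_0=\max(x,Z_i+1),\qquad h=\lceil v_iN_0/2^{g_i}\rceil,\qquad N=\lceil h2^{g_i}/v_i\rceil.$$

Since $v_i\ge\eta\mu^*$ and $2^{g_i}\le\mu^*m_i$, we have $N_0\le N\le N_0+m_i/\eta+1$. So $O_i+N\le x+W_i$, and the first $N$ entries of the window have been sampled.

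These entries contain at most $v_iN<h2^{g_i}+1$ ones, hence at most $h2^{g_i}$. This gives a certificate with $v\le v_i$. Finally, $h\le\mu^*N/2^{g_i}\le2N/m_i$, so

$$\rho-\rho_i\le2\log(1+2N/m_i)\le\sqrt{8N/m_i}.$$

**Proof of (b).** If $\mu_i=0$, then $g_i=O_i=Z_i=0$. Suppose $\mu_i>0$. By the maximal Chernoff bound, $Z_i\le2\eta^{-2}x/d_i$ with probability at least $1-e^{-x}$.

If $g_i\ge1$, then $2\le\mu^*m_i\le(\mu^*/\Delta_i)^2$, so $\mu_i\ge\mu^*/4$. In that case $d_i\le\Delta_i^2/(\mu_i(1-\mu_i))\le4/m_i$. By (4), with probability at least $1-e^{-x}$,

$$O_i\le\frac{2\cdot2^{g_i}+2x}{\mu_i}\le8m_i(1+x)\le\frac{32(1+x)}{d_i}.$$

Thus for every suboptimal arm and every $x\ge0$,

$$\mathbb P\big(O_i+Z_i>34\eta^{-2}(1+x)/d_i\big)\le2e^{-x}.\tag{18}$$

Take $x=\lambda+2\log(k+1)$ for arm $(k)$. A union bound and $1/d_i\le m$ show that whp $\max_iW_i\le C\eta^{-2}(\lambda m+F)$.

For the sum we may assume $H_\Sigma>0$. By (18) and $1/d_i\le m_i$, we have $\mathbb E\exp(c\eta^2W_i/m_i)\le2$. Jensen's inequality with weights $\mu_im_i/H_\Sigma$ gives

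$$\mathbb E\exp\Big(c\eta^2\sum_i\mu_iW_i/H_\Sigma\Big)\le2.$$

By Markov's inequality, whp $\sum_i\mu_iW_i\le C\eta^{-2}\lambda H$. ∎
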